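\documentclass[pre,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Extremal and Exact Average Spectral Densities for Gaussian Ensembles of Complex Matrices with Independent Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

A Gaussian ensemble of complex matrices has a variance for each element. It has been proposed that the average spectral density depends on these only through a complexity parameter $Y$, a logarithmic mean of their distances from an equilibrium value. We ask which ensemble has the least spread spectrum among those with a given $Y$. We take independent, centred, circularly symmetric elements, a fixed common diagonal variance, and off-diagonal variances above the equilibrium value (any positive variances, when $Y$ is the plain mean log-variance). For every matrix size $N$, we prove that the Brownian, or Rosenzweig--Porter, ensemble has the smallest density in the subharmonic order and stochastically the smallest spectral radius. Apart from diagonal similarities, no other such ensemble with the same $Y$ shares its density.

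We then compute the extremal density by solving the evolution in $Y$ from an arbitrary initial matrix. For any fixed matrix plus complex Ginibre noise, the mean of $\ln|\det|^2$ is exactly the average of the large-$N$ variational formula with an independent exponential weight on each singular value. It exceeds the unweighted formula by an amount between $0$ and $1/2$, whatever the size, the initial matrix and the noise strength. Both constants are optimal.

\end{abstract}

\maketitle

\section{Introduction}

Non-Hermitian random matrices model open quantum systems, neural networks and many other complex systems. The strength of the randomness usually varies from one matrix element to another, so that an $N\times N$ model carries of order $N^2$ parameters. It is therefore useful to know what can be said about the spectrum from a single combination of them.

Building on \cite{ps}, Ansari and Shukla \cite{as} consider such a combination, the complexity parameter $Y$. It serves as the time of a diffusion in matrix space. They derive an equation for the eigenvalues, assuming unitary eigenvector matrices, and solve it approximately for the average spectral density. They propose that ensembles with the same $Y$, the same global constraints and similar initial statistics have the same density. Their test cases are three ensembles, with constant, power law and exponentially decaying off-diagonal variances.

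Rigorous work on variance profiles has mostly concerned large $N$. The limiting density follows from self-consistent equations that involve the whole profile \cite{chnr,aek}, and Han and Song \cite{hs} have recently characterized the radial laws that occur as limits in a general class of inhomogeneous models. One should thus expect many densities at each value of $Y$. This suggests a question which seems not to have been asked: {\it is there a least spread density among them, and what is it?} For independent, circularly symmetric elements, under the conditions on the variances given in section III, we answer both parts at every finite $N$.

The second part leads to a fixed matrix perturbed by complex Ginibre noise. The large-$N$ density of this model is well known \cite{kh,fz,sn,bcc,zh}. Sarapin \cite{sar} estimates the rate of convergence under assumptions on the fixed matrix. Local laws, see e.g.\ \cite{ccej}, allow much more general noise, but assume a bounded norm and lose a small power of $N$. At finite $N$ there are integral formulas for the density \cite{hp,fy}, most explicit for a normal fixed matrix, and determinantal expressions for the mean log-determinant \cite{ltv}. We obtain an exact formula of the same variational form as the large-$N$ one. This lets us bound the difference between the two by an optimal absolute constant, with no assumption on the fixed matrix.

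The argument has three steps: (i) averages of subharmonic spectral sums are convex in the logarithms of the variances, which identifies the extremal ensemble; (ii) the potential of the spectral density along the diffusion is the average of a one-variable maximization with random weights; (iii) the effect of these weights increases with the noise strength, and so is largest at the centre of the Ginibre ensemble. The convexity in step (i) is that of Ronkin functions \cite{pr}. It is related to Kingman's convexity of the Perron root \cite{ki} and to the Gaussian (B)-inequality \cite{cfm}. Step (ii) starts from the known joint law of the singular values \cite{ko}.

Section II fixes the notation, and section III identifies the extremal ensemble. Section IV solves the evolution of the density and draws a consequence for its ergodicity. Section V combines these results and applies them to the three ensembles of \cite{as}. Section VI lists open questions. The longer proofs are in the appendices.

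\section{Complexity parameter and potential on the complex plane}

Consider $N\times N$ complex matrices $H$ with the ensemble density
\begin{equation}
\rho(H)=\prod_{k,l}\frac{1}{\pi S_{kl}}\exp\left(-\frac{|H_{kl}|^2}{S_{kl}}\right).
\label{pdf}
\end{equation}
In the notation of \cite{as} this is the case $x_{kl;s}=0$, $y_{kl;1}=y_{kl;2}=1/S_{kl}$, which contains all the ensembles simulated there. We write $\langle\cdot\rangle$ for averages, and $G$ for a Ginibre matrix, i.e.\ the case $S_{kl}=1$.

\subsection{Diffusion in matrix space}

Let $H_{kl;1}$ and $H_{kl;2}$ be the real and imaginary parts of $H_{kl}$. The evolution considered in \cite{as} is
\begin{equation}
\frac{\partial\rho}{\partial Y}=\sum_{k,l,s}\frac{\partial}{\partial H_{kl;s}}\left[\frac{\partial}{\partial H_{kl;s}}+\gamma H_{kl;s}\right]\rho ,\qquad \gamma>0 .
\label{fp}
\end{equation}
This is an Ornstein--Uhlenbeck equation. Starting from a matrix $H_0$ at $Y_0$, its solution is the law of
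\begin{equation}
H=\alpha H_0+\sqrt t\,G,\qquad \alpha={\rm e}^{-\gamma(Y-Y_0)},\qquad t=s_*(1-\alpha^2),
\label{ou}
\end{equation}
where $s_*=2/\gamma$ is the equilibrium variance. For an initial ensemble (\ref{pdf}), every difference $S_{kl}-s_*$ is multiplied by $\alpha^2$. Accordingly the complexity parameter of (\ref{pdf}) is
\begin{equation}
Y=C_1+\frac{C_2}{N^2}\sum_{k,l}\ln|S_{kl}-s_*| .
\label{y}
\end{equation}
The choice $C_2=-1/(2\gamma)$ makes it the time in eq.(\ref{fp}). The constants play no role in deciding whether two ensembles have the same $Y$. The numerical comparisons in \cite{as} use the large-$\gamma$ form of eq.(\ref{y}), namely $s_*=0$, and we allow this value too in sections III and V. We make no use of the eigenvalue diffusion equation of \cite{as}.

\subsection{Potential of the spectral density}

Let $z_1,\ldots,z_N$ be the eigenvalues of $H$, ordered by decreasing modulus. Let $R_1$ be their average density, with total mass $N$. It is equivalent to know $R_1$ or its potential $\Psi$:
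\begin{equation}
\Psi(z)=\left\langle\ln|\det(H-z)|^2\right\rangle=\int\ln|z-z'|^2R_1(z')\,{\rm d}^2z',\qquad R_1=\frac{1}{4\pi}\nabla^2\Psi .
\label{pot}
\end{equation}

We call one density less spread than another, or smaller in the subharmonic order, if it gives no larger an integral to any continuous subharmonic function of polynomial growth. These functions include $|z-z'|^p$ for every $p>0$ and every centre $z'$.

The function $\ln|\det(H-z)|$ is plurisubharmonic in $H$, i.e.\ subharmonic on each complex line. Suppose $K$ is a Gaussian matrix independent of $H$, with the same law as ${\rm e}^{i\theta}K$ for all $\theta$. Averaging over $\theta$ gives
\begin{equation}
\left\langle\ln|\det(H+K-z)|^2\right\rangle\ge\left\langle\ln|\det(H-z)|^2\right\rangle .
\label{sub}
\end{equation}
Thus setting some elements in (\ref{pdf}) to zero can only lower $\Psi$. For that ensemble $\Psi$ is also radial and subharmonic, so it is smallest at the origin. Keeping only the elements along a permutation $\pi$, we get
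\begin{equation}
\Psi(z)\ge\Psi(0)\ge\sum_k\ln S_{k\pi(k)}-N\gamma_E ,
\label{perm}
\end{equation}
with $\gamma_E$ as Euler's constant.

\section{Ensembles with the same complexity parameter: the least spread spectrum}

Fix $N\ge2$, $d>0$ and $s_*\ge0$. We call the ensemble (\ref{pdf}) {\it admissible} if $S_{kk}=d$ for all $k$ and $S_{kl}>s_*$ for all $k\ne l$. Two admissible ensembles have the same $Y$ exactly when they have the same value of
\begin{equation}
\bar s=s_*+\prod_{k\ne l}(S_{kl}-s_*)^{1/(N(N-1))} .
\label{sbar}
\end{equation}
One of them has $S_{kl}=\bar s$ for all $k\neq l$. It is called the Brownian ensemble (BE) in \cite{as}, and we mark its quantities by a superscript $B$.

\vspace{0.1in}
\noindent{\bf Theorem 1.} {\it Compare an admissible ensemble with the BE of the same complexity parameter.

(a) For every $z$, and every continuous subharmonic $f$ of polynomial growth,
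\begin{equation}
\Psi(z)\ge\Psi^B(z),\qquad \int fR_1\,{\rm d}^2z\ge\int fR_1^B\,{\rm d}^2z .
\label{ext}
\end{equation}

(b) Suppose $\Psi(z)=\Psi^B(z)$ at one point $z$. If $s_*>0$, the ensemble is the BE. If $s_*=0$, there are $c_k>0$ with $S_{kl}=\bar s\,c_k/c_l$ for $k\ne l$, so that the ensemble is a diagonal similarity transform of the BE.

(c) For all $r_1,\ldots,r_N>0$,
\begin{equation}
{\rm Prob}\left(|z_1\cdots z_k|\le r_k\ \text{for all }k\right)\le{\rm Prob}^B\left(|z_1\cdots z_k|\le r_k\ \text{for all }k\right).
\label{prob}
\end{equation}}

The proof is given in {\it appendix A}. With $r_k=r^k$, eq.(\ref{prob}) says that the BE is the most likely to have its whole spectrum in the disc $|z|\le r$. For $r=1$ this is a statement about the linear dynamics $v\mapsto Hv$: among admissible ensembles of a given complexity, the BE has the greatest probability of being stable.

There is no corresponding upper bound for $N\ge3$. One can increase $S_{12}$ and $S_{21}$ while decreasing $S_{13}-s_*$ so as to keep $Y$ fixed. Eq.(\ref{perm}) then shows that $\Psi\to\infty$.

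The condition $S_{kl}>s_*$ cannot be dropped. For a $2\times2$ block with positive variances, averaging over the phase of $H_{12}$ gives
\begin{equation}
\left\langle\ln|H_{11}H_{22}-H_{12}H_{21}|^2\right\rangle=\left\langle\ln\max\left(|H_{11}H_{22}|^2,|H_{12}H_{21}|^2\right)\right\rangle>2(\ln d-\gamma_E).
\label{block}
\end{equation}
By eq.(\ref{sub}), every BE with positive off-diagonal variance therefore has $\Psi^B(0)>N(\ln d-\gamma_E)$. Now take $s_*>0$ and a triangular ensemble, with variance $s_*/2$ above the diagonal and zero below. It has the same $Y$ as such a BE, but $\Psi(0)=N(\ln d-\gamma_E)$.

\section{Spectral density on the complex plane: arbitrary initial condition}

For $\bar s\le d$, the BE is a random diagonal matrix plus Ginibre noise. It is no harder to treat eq.(\ref{ou}) with an arbitrary fixed $H_0$, and we do so here for $Y>Y_0$. A random initial ensemble, Gaussian or not, is covered by a further average of $R_1$ over $H_0$. Define
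\begin{equation}
F_t(B)=\left\langle\ln|\det(B+\sqrt t\,G)|^2\right\rangle,\qquad\text{so that}\qquad R_1(z;Y)=\frac1{4\pi}\nabla^2F_t(\alpha H_0-z).
\label{ft}
\end{equation}

\subsection{Exact solution}

\noindent{\bf Theorem 2.} {\it Let $B$ be any complex $N\times N$ matrix, and let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $B^\dagger B$. Let $\epsilon_1,\ldots,\epsilon_N$ be independent exponential variables of mean one. Then, for every $t>0$,
\begin{equation}
F_t(B)=\left\langle\max_{u\ge0}\left[\sum_{i=1}^N\epsilon_i\ln(u+\lambda_i)-\frac ut\right]\right\rangle .
\label{exact}
\end{equation}}

The derivation is in {\it appendix B}. Eqs.(\ref{ft}) and (\ref{exact}) give the density at every $z$, $Y$ and $N$. They also show that the initial condition enters through the singular values of $\alpha H_0-z$. The initial eigenvalues are not enough. For example, a nonzero nilpotent $H_0$ gives a strictly larger $\Psi(0)$ than $H_0=0$, although their eigenvalues agree.

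\subsection{Distance from the mean field density}

Replacing each $\epsilon_i$ by its mean defines
\begin{equation}
F^0_t(B)=\max_{u\ge0}\left[\sum_{i=1}^N\ln(u+\lambda_i)-\frac ut\right],\qquad R_1^0(z;Y)=\frac1{4\pi}\nabla^2F^0_t(\alpha H_0-z),
\label{mf}
\end{equation}
with the Laplacian taken in the sense of distributions. This is the known large-$N$, or mean field, expression \cite{kh,fz,bcc,zh}. In the language of free probability, $R_1^0/N$ is the Brown measure of $\alpha H_0$ plus a free circular element of variance $Nt$.

\vspace{0.1in}
\noindent{\bf Theorem 3.} {\it Let $\kappa_N=N[\psi(N+1)-\ln N]$, with $\psi$ as the digamma function, so that $\kappa_N<1/2$ and $\kappa_N\to1/2$. For every $B$, the difference $F_t(B)-F^0_t(B)$ is nondecreasing in $t>0$, and
\begin{equation}
0\le F_t(B)-F_t^0(B)\le\kappa_N .
\label{half}
\end{equation}
For every $H_0$, every $Y>Y_0$ and every real, compactly supported $C^2$ function $f$,
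\begin{equation}
\left|\int f\,(R_1-R_1^0)\,{\rm d}^2z\right|\le\frac{\kappa_N}{8\pi}\int|\nabla^2f|\,{\rm d}^2z .
\label{loc}
\end{equation}
For each $N$ the constants in both inequalities are optimal.}

\vspace{0.1in}
The inequalities are proved in {\it appendix C}, and their optimality in section IV.D. The right side of eq.(\ref{loc}) is unchanged when $f$ is translated or dilated. Hence a smooth window of fixed shape contains on average the number of eigenvalues predicted by the mean field, up to a bounded error. This holds on every scale, in the bulk and at the edges, however large or non-normal $H_0$ may be.

\subsection{Local ergodicity}

The density is called locally ergodic in \cite{as} if smoothing the spectrum of a single matrix reproduces the ensemble average. For any fixed $H_0$, and $f$ as in Theorem 3, eq.(\ref{exact}) leads to (details in {\it appendix D})
\begin{equation}
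\left\langle\left|\sum_nf(z_n)-\int fR_1^0\,{\rm d}^2z\right|\right\rangle\le\frac{\sqrt{2\ln(N+1)}+5/2}{4\pi}\int|\nabla^2f|\,{\rm d}^2z .
\label{erg}
\end{equation}
Local ergodicity thus holds in every window of fixed shape with $\int fR_1^0\gg\sqrt{\ln N}$. On those scales, non-ergodicity along the diffusion can come only from the randomness of the initial matrix.

\subsection{The Ginibre case}

For $H_0=0$ all the $\lambda_i$ equal $|z|^2$. Put $\Gamma=\sum_i\epsilon_i$. The maximum in eq.(\ref{exact}) is $\Gamma\ln(t\Gamma)-\Gamma+|z|^2/t$ for $|z|^2\le t\Gamma$, and $\Gamma\ln|z|^2$ otherwise. This is the potential of a uniform disc of random radius $\sqrt{t\Gamma}$. Therefore
\begin{equation}
R_1(z)=\frac{1}{\pi t}\,{\rm Prob}(t\Gamma>|z|^2)=\frac{{\rm e}^{-|z|^2/t}}{\pi t}\sum_{k=0}^{N-1}\frac{(|z|^2/t)^k}{k!},
\end{equation}
which is Ginibre's result \cite{gin}. At the origin,
\begin{equation}
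F_t(0)-F^0_t(0)=\langle\Gamma\ln\Gamma\rangle-N\ln N=\kappa_N ,
\label{origin}
\end{equation}
while $F_t(-z)-F_t^0(-z)\to0$ as $|z|\to\infty$. So both constants in eq.(\ref{half}) are optimal.

For eq.(\ref{loc}), choose a radial $f$ such that $\nabla^2f$ is a smooth unit charge near the origin minus a smooth unit charge on a distant ring. Such an $f$ can be taken with compact support. The two sides of eq.(\ref{loc}) are then as close as we wish to $\kappa_N/(4\pi)$.

\section{The extremal density and three ensembles}

Suppose $\bar s\le d$ and put $\delta=d-\bar s$. The BE is $\sqrt\delta\,{\rm diag}(\xi_1,\ldots,\xi_N)+\sqrt{\bar s}\,G$, with independent standard complex Gaussian $\xi_i$. Theorem 2 gives the potential of the extremal density:
\begin{equation}
\Psi^B(z)=\left\langle\max_{u\ge0}\left[\sum_{i=1}^N\epsilon_i\ln\left(u+|z-\sqrt\delta\,\xi_i|^2\right)-\frac u{\bar s}\right]\right\rangle .
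\label{be}
\end{equation}
Exchanging the average and the maximum defines
\begin{equation}
V(z)=\max_{u\ge0}\left[\left\langle\ln\left(u+|z-\sqrt\delta\,\xi_1|^2\right)\right\rangle-\frac u{N\bar s}\right].
\label{v}
\end{equation}
This is the potential of a law studied in \cite{bcc}. Up to scale it depends only on $N\bar s/\delta$, and it passes from a Gaussian to the uniform disc as this ratio grows.

\vspace{0.1in}
\noindent{\bf Corollary.} {\it For every admissible ensemble with $\bar s\le d$, and every $z$,
\begin{equation}
\frac{\Psi(z)}N\ge\frac{\Psi^B(z)}N\ge V(z),\qquad\text{while}\qquad\frac{\Psi^B(z)}N\le V(z)+\frac4{\sqrt N}.
\label{cor}
\end{equation}}

The proof is in {\it appendix E}. We now take $s_*=0$ and $d=2$, and consider the three ensembles of \cite{as}. Each has a parameter $b>0$.

(i) {\it Brownian ensemble}: $S_{kl}=2(1+N/b)^{-2}$ for $k\neq l$. Its density is given exactly by eqs.(\ref{pot}) and (\ref{be}).

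(ii) {\it Power law ensemble}: $S_{kl}=2(1+|k-l|^2/b^2)^{-2}$.

(iii) {\it Exponential ensemble}: $S_{kl}=2\exp(-|k-l|^2/b^2)$.

For $N\ge3$, the off-diagonal variances in (ii) and (iii) are symmetric and not constant. They are therefore not of the form in Theorem 1(b). At every $b$, each of these ensembles has a strictly larger potential, at every point, than the BE with the same $Y$.

The difference survives at large $N$. For fixed $b$, both (ii) and (iii) have $N\bar s\to0$. The maximum in eq.(\ref{v}) is attained at some $u\le N\bar s$, so eq.(\ref{cor}) gives $\Psi^B(0)/N\to\ln2-\gamma_E$. On the other hand, keep only consecutive $2\times2$ diagonal blocks, and the last diagonal element if $N$ is odd. Eqs.(\ref{sub}) and (\ref{block}) then give $\liminf\Psi(0)/N>\ln2-\gamma_E$.

\section{Conclusion}

For the admissible ensembles of section III, the complexity parameter determines the least spread spectral density, although in general it does not determine the density itself. The minimum is attained by the Brownian ensemble and, up to diagonal similarity, only by it. The extremal density is a special case of an exact solution of the matrix diffusion. For any fixed initial matrix, the potential of that solution exceeds the mean field potential by less than $1/2$.

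Several questions remain open. The proof of Theorem 1 uses an independent random phase for each element, so it does not cover real matrices or the elliptic correlations between $H_{kl}$ and $H_{lk}$ allowed in \cite{as}. We do not know the extremal ensembles in these cases. It would also be interesting to find an analogue of eq.(\ref{exact}) for products of log-determinants, since these give the higher order spectral correlations.

\appendix

\section{Proof of Theorem 1}

{\it Convexity.} Write $S_{kl}=s_*+{\rm e}^{w_{kl}}$ for $k\ne l$. Let $K$ have independent centred circular Gaussian elements, of variance $d$ on the diagonal and $s_*$ elsewhere, and let it be independent of $G$. For complex $\zeta=(\zeta_{kl})_{k\ne l}$ define
\begin{equation}
H(\zeta)_{kk}=K_{kk},\qquad H(\zeta)_{kl}=K_{kl}+{\rm e}^{\zeta_{kl}/2}G_{kl}\quad(k\ne l).
\end{equation}
This matrix is holomorphic in $\zeta$. Its law is (\ref{pdf}) with $w={\rm Re}\,\zeta$.

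Let $\Phi(H)$ be either $\ln|\det(H-z)|^2$ or $\sum_nf(z_n)$. The second choice is also plurisubharmonic. Indeed, on any disc the Riesz decomposition writes $f(z')=\int\ln|z'-z|\,{\rm d}\nu(z)+{\rm Re}\,g(z')$, with $\nu\ge0$ and $g$ holomorphic. For matrices with spectrum in that disc,
\[
\sum_nf(z_n)=\int\ln|\det(H-z)|\,{\rm d}\nu(z)+{\rm Re}\,{\rm Tr}\,g(H).
\]

Both choices of $\Phi$ are integrable against every density (\ref{pdf}) with positive variances. Up to normalization, $Q(w)=\langle\Phi(H(w))\rangle$ is an absolutely convergent Laplace transform in the variables $1/S_{kl}$. Hence $Q$ is real analytic in $w$.

For real $w$ and $h$, Fubini's theorem shows that $\theta\mapsto\langle\Phi(H(w+\theta h))\rangle$ is subharmonic in $\theta\in\mathbb C$. It depends only on ${\rm Re}\,\theta$, so it is convex in that variable. Thus $Q$ is convex.

{\it Part (a).} For a permutation $\pi$, put $w^\pi_{kl}=w_{\pi(k)\pi(l)}$. Relabelling the basis does not change the eigenvalues, so $Q(w^\pi)=Q(w)$. The average of $w^\pi$ over all $\pi$ is the constant array $\bar w=\ln(\bar s-s_*)$. Convexity gives $Q(\bar w)\le Q(w)$, which is eq.(\ref{ext}).

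{\it Part (b).} Take $\Phi=\ln|\det(H-z)|^2$ and $h=w-\bar w$. The entries of $h$ sum to zero. By part (a), the convex function $Q(\bar w+\theta h)$ of real $\theta$ has a minimum at $\theta=0$. By hypothesis it has the same value at $\theta=1$. It is therefore constant on $[0,1]$, and by analyticity on the whole real line.

Suppose $s_*>0$ and $h\ne0$. Some $h_{kl}$ is positive, and then $S_{kl}S_{lk}\ge s_*{\rm e}^{\bar w+\theta h_{kl}}\to\infty$ as $\theta\to\infty$. This contradicts eq.(\ref{perm}) for the transposition of $k$ and $l$.

Suppose $s_*=0$. Apply eq.(\ref{perm}) to a permutation with a single nontrivial cycle, and let $\theta\to\pm\infty$. The sum of $h$ around that cycle must vanish. Cycles of length two give $h_{kl}=-h_{lk}$. Cycles of length three then give $h_{kl}=h_{k1}-h_{l1}$, where $h_{11}=0$. So $S_{kl}=\bar s\,c_k/c_l$ with $c_k={\rm e}^{h_{k1}}$, and $H$ is the BE conjugated by ${\rm diag}(\sqrt{c_k})$.

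{\it Part (c).} We use two published results. Vesentini's theorem \cite{ves} states that the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic. Berndtsson's theorem \cite{ber} states the following. If $\varphi(\zeta,\xi)$ is plurisubharmonic on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, and $\varphi(\zeta,{\rm e}^{i\theta}\xi)=\varphi(\zeta,\xi)$ for all real $\theta$, then $-\ln\int{\rm e}^{-\varphi(\zeta,\xi)}{\rm d}\xi$ is plurisubharmonic in $\zeta$.

The product $|z_1\cdots z_k|$ is the spectral radius of the $k$th exterior power of $H$. Hence
\[
\Phi(H)=\max\left(0,\ \max_k\,\ln\frac{|z_1\cdots z_k|}{r_k}\right)
\]
is plurisubharmonic. It is also continuous and unchanged by $H\to{\rm e}^{i\theta}H$.

Collect the standard complex Gaussian variables that generate $K$ and $G$ in one vector $\xi$. The matrix $H(\zeta)$ is linear in $\xi$, so Berndtsson's theorem applies to $\varphi=m\Phi(H(\zeta))+|\xi|^2$ for any $m>0$. Thus $-\ln\langle{\rm e}^{-m\Phi(H(\zeta))}\rangle$ is plurisubharmonic. It depends only on ${\rm Re}\,\zeta$, and so is convex in $w$. Averaging over permutations as before gives $\langle{\rm e}^{-m\Phi}\rangle\le\langle{\rm e}^{-m\Phi}\rangle^B$. The limit $m\to\infty$ is eq.(\ref{prob}).

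\section{Derivation of eq.(\ref{exact})}

Let $M_t$ be the maximum in eq.(\ref{exact}). The function being maximized is strictly concave, so it has a unique maximizer $u_*$. For $u>0$,
\begin{equation}
u_*>u\quad\Longleftrightarrow\quad\sum_i\frac{\epsilon_i}{u+\lambda_i}>\frac1t .
\label{ustar}
\end{equation}

Both sides of eq.(\ref{exact}) are continuous in $B$. The left side is a Gaussian convolution. On the right, $M_t$ is continuous and increasing in each $\lambda_i$, and is integrable when all the $\lambda_i$ are equal, so dominated convergence applies. We may therefore assume that the $\lambda_i$ are positive and distinct.

{\it The right side.} For small $t$ we have $u_*=0$, and for all $t$ we have $\partial_tM_t=u_*/t^2$. Hence
\begin{equation}
\langle M_t\rangle=\sum_i\ln\lambda_i+\int_0^t\frac{\langle u_*(t')\rangle}{t'^2}\,{\rm d}t' .
\label{mt}
\end{equation}

{\it The left side.} Eq.(\ref{sub}) and Jensen's inequality give
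\[
\ln|\det B|^2\le F_t(B)\le\ln\left\langle|\det(B+\sqrt t\,G)|^2\right\rangle .
\]
So $F_t(B)\to\sum_i\ln\lambda_i$ as $t\to0$. It remains to show that
\begin{equation}
\partial_tF_t(B)=\langle u_*\rangle/t^2 .
\label{dft}
\end{equation}

The unordered squared singular values $v_1,\ldots,v_N$ of $B+\sqrt t\,G$ have the joint density \cite{ko}
\begin{equation}
\frac1{N!}\frac{\Delta(v)}{\Delta(\lambda)}\det[p_i(v_j)],\qquad p_i(v)=\frac1t\,{\rm e}^{-(\lambda_i+v)/t}I_0\!\left(\frac{2\sqrt{\lambda_iv}}t\right).
\label{km}
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and $p_i$ is the density of $|\sqrt{\lambda_i}+\sqrt t\,G_{11}|^2$. With $L=\partial_v\,v\,\partial_v$ we have $\partial_tp_i=Lp_i$, and $\int_0^\infty p_i\,q\,{\rm d}v=({\rm e}^{tL}q)(\lambda_i)$ for each polynomial $q$.

Let $\ell_i(v)=\prod_{j\ne i}(v-\lambda_j)/(\lambda_i-\lambda_j)$ and $q_i={\rm e}^{-tL}\ell_i$. Then $\int p_iq_j\,{\rm d}v=\delta_{ij}$. Since $Lv^k=k^2v^{k-1}$, the operator ${\rm e}^{-tL}$ has determinant one on polynomials of degree less than $N$. This gives
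\[
\det[q_i(v_j)]=\det[\ell_i(v_j)]=\Delta(v)/\Delta(\lambda).
\]
Substitute this in eq.(\ref{km}) and expand both determinants. Biorthogonality shows that the mean density of the $v_j$ is $\sum_ip_iq_i$. Thus $F_t=\sum_i\int_0^\infty p_iq_i\ln v\,{\rm d}v$.

The $p_i$ are smooth at $v=0$ and decay exponentially together with their derivatives. We can therefore differentiate under the integral and integrate by parts. Using
\[
\partial_t(p_iq_i)=q_iLp_i-p_iLq_i=\partial_v\left[v\,(q_ip_i'-p_iq_i')\right],
\]
we find
\begin{equation}
\partial_tF_t=-\sum_i\int_0^\infty(q_ip_i'-p_iq_i')\,{\rm d}v=\sum_ip_i(0)q_i(0)+2\sum_i\int_0^\infty p_iq_i'\,{\rm d}v .
\end{equation}
The last sum is the trace of $\partial_v$ on polynomials of degree less than $N$, computed in the basis $q_i$. It vanishes because $\partial_v$ is nilpotent on that space.

Next, $({\rm e}^{-tL}v^k)(0)=(-t)^kk!=t^{-1}\int_0^\infty(-u)^k{\rm e}^{-u/t}{\rm d}u$. By linearity, $q_i(0)=t^{-1}\int_0^\infty\ell_i(-u)\,{\rm e}^{-u/t}{\rm d}u$. Therefore
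\begin{equation}
\partial_tF_t=\frac1{t^2}\int_0^\infty\sum_i{\rm e}^{-(u+\lambda_i)/t}\prod_{j\ne i}\frac{u+\lambda_j}{\lambda_j-\lambda_i}\;{\rm d}u .
\label{tail}
\end{equation}
For distinct positive rates $r_i$, a partial fraction expansion of the Laplace transform gives
\[
{\rm Prob}\Big(\sum_i\epsilon_i/r_i>s\Big)=\sum_i{\rm e}^{-r_is}\prod_{j\ne i}\frac{r_j}{r_j-r_i}.
\]
Take $r_i=u+\lambda_i$ and $s=1/t$. By eq.(\ref{ustar}), the integrand in eq.(\ref{tail}) is ${\rm Prob}(u_*>u)$. This proves eq.(\ref{dft}), and with it Theorem 2.

\section{Derivation of eqs.(\ref{half}) and (\ref{loc})}

By continuity we again take the $\lambda_i$ positive and distinct. Let $u_0$ be the maximizer in eq.(\ref{mf}), and let $D_t(B)=F_t(B)-F^0_t(B)$. Appendix B gives $D_t\to0$ as $t\to0$, and
\[
\partial_tD_t=(\langle u_*\rangle-u_0)/t^2 .
\]
Rescaling gives $D_t(B)=D_1(B/\sqrt t)$. By eq.(\ref{origin}), this tends to $\kappa_N$ as $t\to\infty$. The monotonicity and eq.(\ref{half}) will therefore follow from
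\begin{equation}
\langle u_*\rangle\ge u_0 .
\label{key}
\end{equation}

{\it Reduction.} There is nothing to prove if $u_0=0$. Otherwise the numbers $a_i=t/(u_0+\lambda_i)$ sum to one. Label them so that $a_1<\cdots<a_N$. Let $\omega$ be the unique root in $(-1/a_N,\infty)$ of
\[
\sum_i\frac{\epsilon_ia_i}{1+a_i\omega}=1 .
\]
Then $u_*=\max(0,u_0+t\omega)$, so it suffices to show $\langle\omega\rangle\ge0$. For $N=1$ we have $\omega=\epsilon_1-1$, which has mean zero. Assume from now on that $N\ge2$.

{\it A formula for $\langle\omega\rangle$.} Put $\beta_i=\epsilon_ia_i/(1+a_i\omega)$, so that $\beta$ lies in the simplex $\beta_i>0$, $\sum_i\beta_i=1$. The inverse map is $\epsilon_i=\beta_i(\omega+1/a_i)$. Its Jacobian with respect to $(\omega,\beta_1,\ldots,\beta_{N-1})$ has absolute value
\[
\prod_j(\omega+1/a_j)\,\sum_i\frac{\beta_i}{\omega+1/a_i}.
\]
With $\Pi(\omega)=\prod_j(1+a_j\omega)$, the joint density of $\omega$ and $\beta$ is therefore
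\begin{equation}
{\rm e}^{-\omega}\,\Pi(\omega)\left(\sum_i\frac{a_i\beta_i}{1+a_i\omega}\right)\prod_j\frac{{\rm e}^{-\beta_j/a_j}}{a_j}.
\label{joint}
\end{equation}

Let $p$ be the density of $\sum_ia_i\epsilon_i$, extended by zero to negative arguments. For $0\le a\le a_N$ define
\[
\phi(a)=\int_0^\infty{\rm e}^{-r}p(1-ar)\,{\rm d}r,\qquad J(a)=\int_{-1/a_N}^\infty\frac{a\omega}{1+a\omega}\,\Pi(\omega)\,{\rm e}^{-\omega}\,{\rm d}\omega .
\]
The last product in eq.(\ref{joint}) integrates over the simplex to $p(1)$. After multiplication by $\beta_i$ it integrates to $a_i\phi(a_i)$, because $\beta{\rm e}^{-\beta/a}/a^2$ is the convolution of ${\rm e}^{-\beta/a}/a$ with itself. Consequently
\[
\langle\omega\rangle=\sum_ia_i\,\phi(a_i)J(a_i),\qquad\sum_ia_i\,\phi(a_i)=p(1).
\]
Further, since $\sum_ia_i=1$ and $\Pi(-1/a_N)=0$,
\[
\sum_ia_iJ(a_i)=\int_{-1/a_N}^\infty\Big(1-\sum_i\frac{a_i}{1+a_i\omega}\Big)\Pi\,{\rm e}^{-\omega}\,{\rm d}\omega=-\int_{-1/a_N}^\infty(\Pi\,{\rm e}^{-\omega})'\,{\rm d}\omega=0 .
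\]
Writing $I(a)=\phi(a)-p(1)$, we have shown
\begin{equation}
\langle\omega\rangle=\sum_ia_iI(a_i)J(a_i),\qquad\sum_ia_iI(a_i)=\sum_ia_iJ(a_i)=0 .
\label{cov}
\end{equation}

{\it Shape of $I$ and $J$.} We claim that both $X=I$ and $X=J$ have the following property:
\begin{equation}
\text{if } a'>0\text{ and }X(a')\le0,\text{ then }X\ge X(a')\text{ on }(0,a']\text{ and }X\le X(a')\text{ on }[a',a_N].
\label{shape}
\end{equation}
For $J$ this holds because $J(0)=0$ and $J$ is concave, as $a\omega/(1+a\omega)$ is concave in $a$.

For $I$, put $c=\phi(a')$, so that $0<c\le p(1)$. The density $p$ is a convolution of log-concave densities, and so is log-concave. Hence there is an $r_0\in[0,1]$ such that $p(1-r)-c$ is nonnegative for $0\le r<r_0$ and negative for $r>r_0$. Now
\[
a\,{\rm e}^{r_0/a}\,[\phi(a)-c]=\int_0^\infty{\rm e}^{(r_0-r)/a}\,[p(1-r)-c]\,{\rm d}r .
\]
For each $r$ the integrand is nonincreasing in $a$, and the integral vanishes at $a=a'$. So $\phi\ge c$ to the left of $a'$ and $\phi\le c$ to the right, as claimed.

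{\it Sign of $\langle\omega\rangle$.} By eq.(\ref{cov}), each of the sequences $I(a_i)$ and $J(a_i)$ has a first index at which it is nonpositive. Let $j$ be the larger of these two indices. Call a function whose first such index is $j$ by $X_1$, and the other function $X_2$. Property (\ref{shape}) gives $X_2(a_j)\le0$.

For $i<j$ we then have $X_1(a_i)>0$ and $X_2(a_i)\ge X_2(a_j)$. For $i\ge j$ we have $X_1(a_i)\le0$ and $X_2(a_i)\le X_2(a_j)$. Using eq.(\ref{cov}) once more,
\[
\langle\omega\rangle=\sum_ia_i\,X_1(a_i)\,[X_2(a_i)-X_2(a_j)]\ge0 .
\]
This proves eq.(\ref{key}), and hence eq.(\ref{half}).

Finally, $\int\nabla^2f\,{\rm d}^2z=0$, so
\[
\int f\,(R_1-R_1^0)\,{\rm d}^2z=\frac1{4\pi}\int\nabla^2f\,\left[D_t(\alpha H_0-z)-\frac{\kappa_N}2\right]{\rm d}^2z .
\]
The bracket has modulus at most $\kappa_N/2$, which gives eq.(\ref{loc}). The stated properties of $\kappa_N$ follow from $\psi(N+1)=\psi(N)+1/N$ and the standard bounds $-1/(12N^2)<\psi(N)-\ln N+1/(2N)<0$.

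\section{Derivation of eq.(\ref{erg})}

We first bound the gradient of $F_t$. In terms of the singular values $\sigma_i=\sqrt{\lambda_i}>0$, eq.(\ref{exact}) gives $\partial F_t/\partial\sigma_i=2\langle\epsilon_i\sigma_i/(u_*+\lambda_i)\rangle$. By the Cauchy--Schwarz inequality,
\[
\sum_i\left(\frac{\partial F_t}{\partial\sigma_i}\right)^2\le4\sum_i\left\langle\frac{\epsilon_i\lambda_i}{u_*+\lambda_i}\right\rangle\left\langle\frac{\epsilon_i}{u_*+\lambda_i}\right\rangle\le4\left\langle\sum_i\frac{\epsilon_i}{u_*+\lambda_i}\right\rangle\le\frac4t .
\]
The last step is the condition for a maximum at $u_*$. The vector of ordered singular values is $1$-Lipschitz in the Frobenius norm. Hence $|\nabla_BF_t|^2\le4/t$, for all $B$ by continuity.

Let $W_s$ be a matrix Brownian motion whose real components have variance $s/2$, and put $\eta=t/N$. Then $F_{t+\eta-s}(B+W_s)$ is a martingale for $0\le s\le t$. It\^o's formula and the gradient bound give
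\[
{\rm Var}\,F_\eta(B+W_t)\le\int_0^t\frac{2\,{\rm d}s}{t+\eta-s}=2\ln(N+1).
\]

The variable $Z=F_\eta(B+W_t)-\ln|\det(B+W_t)|^2$ is nonnegative by eq.(\ref{sub}). Since $u_*\le t\sum_i\epsilon_i$, eq.(\ref{dft}) gives $\langle Z\rangle=F_{t+\eta}(B)-F_t(B)\le N\eta/t=1$. Thus $\langle|Z-\langle Z\rangle|\rangle\le2$. Together with eq.(\ref{half}), these bounds give
\[
\left\langle\left|\ln|\det(B+W_t)|^2-F^0_t(B)\right|\right\rangle\le\sqrt{2\ln(N+1)}+2+\tfrac12 .
\]
Set $B=\alpha H_0-z$ and integrate against $|\nabla^2f|/(4\pi)$. Since $\sum_nf(z_n)=\frac1{4\pi}\int\nabla^2f\,\ln|\det(H-z)|^2\,{\rm d}^2z$, this is eq.(\ref{erg}).

\section{Derivation of eq.(\ref{cor})}

The first inequality is Theorem 1. The second follows from eq.(\ref{be}), because the average of a maximum is at least the maximum of the averages.

For the upper bound, the case $\delta=0$ is contained in eq.(\ref{half}). For $\delta>0$, let $\lambda_i=|z-\sqrt\delta\,\xi_i|^2$. Applying eq.(\ref{half}) conditionally on the $\xi_i$ gives
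\[
\Psi^B-NV\le\frac12+\left\langle\sup_{u\ge0}\sum_i\big[\ln(u+\lambda_i)-\langle\ln(u+\lambda_i)\rangle\big]\right\rangle\le\frac12+\sqrt N\int_0^\infty\left({\rm Var}\,\frac1{u+\lambda_1}\right)^{1/2}{\rm d}u .
\]
In the second step we bounded the supremum by the value at $u=0$, which has mean zero, plus the integral of the modulus of the derivative.

The density of $\lambda_1$ is at most $1/\delta$, so the variance is at most $1/(\delta u)$. The Gaussian Poincar\'e inequality also bounds it by $\frac\delta2\langle4\lambda_1/(u+\lambda_1)^4\rangle\le\delta/(2u^3)$. Use the first bound for $u<\delta$ and the second for $u>\delta$. The integral is then at most $2+\sqrt2$, and $\frac12+(2+\sqrt2)\sqrt N\le4\sqrt N$.

\begin{thebibliography}{99}

\bibitem{ps} P. Shukla, Phys. Rev. Lett. 87, 194102 (2001).

\bibitem{as} M. G. Ansari and P. Shukla, {\it Average spectral density of multiparametric Gaussian ensembles of complex matrices}, arXiv:2301.08850.

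\bibitem{chnr} N. Cook, W. Hachem, J. Najim and D. Renfrew, {\it Non-Hermitian random matrices with a variance profile (I), (II)}, arXiv:1612.04428 and arXiv:2007.15438.

\bibitem{aek} J. Alt, L. Erd\H{o}s and T. Kr\"uger, Ann. Appl. Probab. 28, 148 (2018).

\bibitem{hs} Y. Han and Z. Song, {\it A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{kh} B. A. Khoruzhenko, J. Phys. A 29, L165 (1996).

\bibitem{fz} J. Feinberg and A. Zee, Nucl. Phys. B 504, 579 (1997).

\bibitem{sn} P. \'Sniady, J. Funct. Anal. 193, 291 (2002).

\bibitem{bcc} C. Bordenave, P. Caputo and D. Chafa\"{\i}, Comm. Pure Appl. Math. 67, 621 (2014).

\bibitem{zh} P. Zhong, {\it Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra}, arXiv:2108.09844.

\bibitem{sar} R. Sarapin, {\it Limiting eigenvalue distribution of the general deformed Ginibre ensemble}, J. Stat. Phys. (2025), arXiv:2409.02314.

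\bibitem{ccej} A. Campbell, G. Cipolloni, L. Erd\H{o}s and H. C. Ji, {\it On the spectral edge of non-Hermitian random matrices}, arXiv:2404.17512.

\bibitem{hp} S. Hikami and R. Pnini, J. Phys. A 31, L587 (1998).

\bibitem{fy} Y. V. Fyodorov, {\it Kac-Rice inspired approach to non-Hermitian random matrices}, arXiv:2506.21058.

\bibitem{ltv} A. Lozano, A. M. Tulino and S. Verd\'u, IEEE Trans. Inf. Theory 51, 4134 (2005).

\bibitem{pr} M. Passare and H. Rullg{\aa}rd, Duke Math. J. 121, 481 (2004).

\bibitem{ki} J. F. C. Kingman, Quart. J. Math. 12, 283 (1961).

\bibitem{cfm} D. Cordero-Erausquelin, M. Fradelizi and B. Maurey, J. Funct. Anal. 214, 410 (2004).

\bibitem{ko} W. K\"onig and N. O'Connell, Electron. Commun. Probab. 6, 107 (2001).

\bibitem{gin} J. Ginibre, J. Math. Phys. 6, 440 (1965).

\bibitem{ves} E. Vesentini, Boll. Un. Mat. Ital. (4) 1, 427 (1968).

\bibitem{ber} B. Berndtsson, Math. Ann. 312, 785 (1998).

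\end{thebibliography}

\end{document}
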